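# Sharp First-Order Error Growth for Iterated Single-Source Localization in Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor network can be localized in one pass by solving a single-source localization problem (SSLP) at each node, with earlier estimates serving as anchors. We determine how fast the errors of this procedure accumulate in a random model. The nodes form a Poisson process of sufficiently large intensity $\lambda$, anchors line the boundary of a half-space, and each node uses the neighbours lying more than two thirds of the radio range behind it. The exponentially rare nodes with degenerate neighbour sets are treated as anchors. Suppose that each SSLP is solved as a Generalized Trust-Region Subproblem (GTRS). For independent noise of variance $\sigma^2$ and depths $1\le t\le e^{c\lambda}$, the first-order mean squared error has exact order $\sigma^2(1/\lambda+\sqrt t/\lambda^2)$ in the plane and $\sigma^2(1/\lambda+\log t/\lambda^2)$ in space. No solver in a broad admissible class achieves a smaller order. If the quadratic constraint of the GTRS is dropped, which gives the usual linear solver, the same quantity grows exponentially in $t$, however large $\lambda$ is. For $\lambda\ge C\log t$, we also show that with high probability the exact GTRS iteration tolerates arbitrary noise of inverse polynomial size.

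**Index Terms**—Source localization, iterative multilateration, error propagation, generalized trust-region subproblem, random geometric graph.

## I. INTRODUCTION

THE single-source localization problem (SSLP) asks for the position of one point, given noisy distances to known points. Its least-squares (LS) formulation in the squared domain is nonconvex. Beck, Stoica and Li [5] solved it globally as a Generalized Trust-Region Subproblem (GTRS), that is, a linear LS problem with one quadratic constraint. Qi, Xiu and Yuan [12] proved that, under suitable conditions, a Lagrangian dual approach returns the same solution, and they treated multiple sources by one joint embedding. Deleting the quadratic constraint gives a popular closed-form linear solver. For one source with well-spread anchors, this changes the first-order accuracy only by a constant factor.

Any single-source solver also gives a multiple-source method that needs no joint optimization: localize the nodes in turn, and let each estimate serve as an anchor for later nodes. This is known as iterative multilateration [13], sequential lateration [3] or geometric buildup [14]. With exact distances it succeeds on random geometric graphs of logarithmic degree [4]. With noise, each node inherits the errors of its predecessors, and several methods have been designed to contain the accumulation [11], [14].

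Perturbation bounds are available for one lateration step [2]. They are also available for whole networks under small noise [1], [3], with constants that depend on the network. Javanmard and Montanari [9] give explicit bounds on random geometric graphs, but for a joint semidefinite program. The closest earlier work is that of Arias-Castro and Vishwanath [3]. Multiplying one-step bounds gives an estimate that is exponential in the number of steps. To our knowledge, the true rate of growth in a random geometric network has not been determined.

We determine it for the model described below, in which the intensity $\lambda$ exceeds a constant depending on the dimension $r\ge2$. Let $\sigma^2V(t)$ be the first-order mean squared error at distance $t$ from the anchors, and put
$$
g(t):=\sqrt t\quad(r=2),\qquad g(t):=1+\log t\quad(r=3),\qquad g(t):=1\quad(r\ge4).
$$
There are three main results.

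(i) For the GTRS, $V(t)\le C(1/\lambda+g(t)/\lambda^2)$ for all $t\ge1$ (Thm. 3.4). In three dimensions with $\lambda\ge\log t$, one pass is thus as accurate, up to a constant, as if every neighbour of every node were an exact anchor.

(ii) The matching lower bound holds for $1\le t\le e^{c\lambda}$ and for every solver that is admissible in the sense of Sect. II (Thm. 4.3). Hence the GTRS has the optimal order in this class.

(iii) For the linear solver, $V(t)\ge c\lambda^{-2}e^{ct}$ for all $t\ge1$, with $c>0$ independent of $\lambda$ (Thm. 4.4). The quadratic constraint therefore decides whether the iteration is stable.

The rates $g$ are familiar from scalar averaging processes, namely Hammersley's harnesses [8] and the random average process of Ferrari and Fontes [6]. We borrow from that literature the splitting into a mean recursion and orthogonal fluctuations. Our weights are matrices, for which there is no maximum principle, and (iii) shows that stability can fail. The energy estimate for the limiting recursion is in the spirit of Friedrichs' positive schemes [7]. The additional work is to preserve it at finite intensity and to control the random geometry.

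We now specify the model. Write $x=(x',x_r)\in\Re^{r-1}\times\Re$ and call $x_r$ the *depth*. Let $|\cdot|$ denote the Euclidean or Frobenius norm. The nodes form a Poisson process $\Pi$ of intensity $\lambda$, and the radio range is 1. Nodes with $x_r\le0$ are anchors and the others are sources. Put
$$
W:=\{d\in\Re^r:\ |d|\le1,\ d_r>2/3\}.
$$
The *references* of a source $x$ are the nodes $y$ with $d:=x-y\in W$, and $\mathcal D_x$ is the set of these offsets $d$. The lists of references are taken as given. Only anchors of depth at least $-1$ are used, and all sources in a slab of thickness $2/3$ can be processed in parallel.

Source $x$ observes $\rho_{xy}=|x-y|+\epsilon_{xy}$ for each reference $y$ and receives the estimate $\hat y$. The GTRS solver takes a global solution of
$$
\min_{\hat x}\ \sum_y\big(|\hat x-\hat y|^2-\rho_{xy}^2\big)^2. \tag{1}
$$
The linear solver takes the solution of
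$$
\min_{\hat x,\alpha}\ \sum_y\big(\alpha-2\hat y^T\hat x+|\hat y|^2-\rho_{xy}^2\big)^2. \tag{2}
$$
Problem (1) is (2) with the constraint $\alpha=|\hat x|^2$.

Let $\mu$ be the centroid of $W$. A set $\mathcal D\subset W$ of $N$ points with mean $\bar d$ is *regular* if
$$
\frac12\le\frac{N}{\lambda\,\mathrm{vol}(W)}\le2,\qquad
\sum_{d\in\mathcal D}(d-\bar d)(d-\bar d)^T\succeq\frac\lambda2\int_W(d-\mu)(d-\mu)^T. \tag{3}
$$
A source whose offset set is not regular is *promoted*, meaning that it is given its true position. Some such convention is needed, because a source may have no references. When $\lambda\ge C\log t$, with high probability no promotion affects a given source at depth $t$ (Thm. 5.2).

Sect. II derives the error recursion and its mean. Sect. III proves the upper bound and Sect. IV the lower bounds. Sect. V treats finite noise and gives an example, and Sect. VI lists open questions.

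## II. BACKGROUND ON FIRST-ORDER ERROR PROPAGATION

Throughout, $\lambda\ge\lambda_0$. The positive constants $c,C,\lambda_0$ depend only on $r$ and on the constant $C_0$ below. For (1) and (2), $C_0$ itself depends only on $r$. The symbol $o(1)$ refers to $\lambda\to\infty$, uniformly in all other variables.

**(a) First-order rules.** Consider a differentiable solver that commutes with translations and is exact on consistent data. Let $|d|\,h(d;\mathcal D_x)\in\Re^r$ be its derivative with respect to $\rho_{xy}$ at the true data. Differentiating the exactness identity with respect to $y$ and $x$ shows that the first-order errors satisfy
$$
u_x=\sum_yP_{xy}u_y+\zeta_x,\qquad P_{xy}:=h(d;\mathcal D_x)d^T,\qquad \zeta_x:=\sum_yh(d;\mathcal D_x)|d|\,\epsilon_{xy}, \tag{4}
$$
with $\sum_yP_{xy}=I$. We set $h=0$ on nonregular sets and $u=\zeta=0$ at anchors.

A *rule* is any measurable $h$ that vanishes on nonregular sets and satisfies $\sum_dh(d;\mathcal D)d^T=I$ and $|h|\le C_0/\lambda$ on regular sets. Linearizing the residuals of (1) and (2) gives the rules
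$$
h(d;\mathcal D)=\Big(\sum_{q\in\mathcal D}(q-\theta\bar d)(q-\theta\bar d)^T\Big)^{-1}(d-\theta\bar d), \tag{5}
$$
with $\theta=0$ for (1) and $\theta=1$ for (2). Lemma 5.1 justifies this expansion for the global solution of (1).

Except in Sect. V-A, the $\epsilon_{xy}$ are i.i.d., independent of $\Pi$, with mean zero and variance $\sigma^2$. For a source $x$ inserted at depth $t$, define
$$
V(t):=\sigma^{-2}\,\mathbb E|u_x|^2.
$$
By linearity we take $\sigma=1$. At a regular source,
$$
(c/\lambda)I\preceq\mathrm{Cov}(\zeta_x\mid\Pi)=\sum_d|d|^2hh^T\preceq(C/\lambda)I. \tag{6}
$$
The lower bound follows by applying Cauchy–Schwarz to $|v|^2=\sum_d(v^Th)(d^Tv)$.

**(b) Poisson calculus.** We use the Mecke formula [10, Ch. 4],
$$
\mathbb E\sum_{y\in\Pi}f(y,\Pi)=\lambda\int\mathbb Ef(y,\Pi\cup\{y\})\,dy,
$$
valid for nonnegative or integrable $f$, together with its iterate for tuples of distinct points. For deterministic $f$, the total variance of $\sum_{y\in\Pi} f(y)$ is $\lambda\int|f|^2$.

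Let $\mathcal D$ be a Poisson sample of intensity $\lambda$ in $W$, and let $p$ be the probability that it is not regular. The sums $\lambda^{-1}\sum1$, $\lambda^{-1}\sum d$ and $\lambda^{-1}\sum dd^T$ concentrate at the corresponding integrals over $W$. Chernoff's bound gives
$$
0<p\le e^{-c\lambda}.
$$
Adding one point changes these sums by $O(1/\lambda)$. Since $\lambda h$ is bounded, the rules (5) satisfy
$$
\sup_{d\in W}\mathbb E\big|\lambda h(d;\mathcal D\cup\{d\})d^T-K_\infty(d)\big|^4=o(1), \tag{7}
$$
where
$$
K_\infty(d):=M_\infty^{-1}(d-\theta\mu)d^T,\qquad M_\infty:=\int_W(d-\theta\mu)(d-\theta\mu)^T=:\mathrm{Diag}(m_1I_{r-1},m_2).
$$

**(c) The mean recursion.** For any rule, define $K(d):=\lambda\,\mathbb E[h(d;\mathcal D\cup\{d\})]\,d^T$ on $W$, and $K:=0$ elsewhere. Then $|K|\le C_0$, and $\int K=(1-p)I$ by the Mecke formula. Put
$$
G:=\sum_{n\ge1}K^{*n},\qquad \Phi(t):=\int_{0<x_r<t}|G(x)|^2dx.
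$$
At bounded depth the sum is finite and has bounded support.

For $s=\gamma+i\omega$ with $\gamma\ge0$ and $\xi\in\Re^{r-1}$, let
$$
\varphi(d):=sd_r+i\xi^Td',\qquad \widehat K:=\int Ke^{-\varphi},\qquad \kappa^2:=|s|^2+|\xi|^2.
$$
The *symbol* of the rule is
$$
T(s,\xi):=I-\widehat K=pI+sA+iB(\xi)+R(s,\xi), \tag{8}
$$
where
$$
A:=\int K\,d_r,\qquad B(\xi):=\int K\,\xi^Td',\qquad R:=\int K\,(1-\varphi-e^{-\varphi}).
$$
Since $\mathrm{Re}\,\varphi\ge0$, we have $|1-\varphi-e^{-\varphi}|\le\kappa^2/2$, and so $|R|\le C\kappa^2$.

A rule is *admissible* if $A$, its mean advance per step, is invertible with $|A^{-1}|\le C_0$.

For the rules (5), $K(Od)=OK(d)O^T$ for every orthogonal $O$ fixing the last coordinate vector. This forces
$$
A=\begin{bmatrix}aI&0\\0&b\end{bmatrix},\qquad B(\xi)=\begin{bmatrix}0&a\xi\\ \beta\xi^T&0\end{bmatrix}. \tag{9}
$$
The same $a$ occurs in both matrices because $K_{11}(d)d_r=K_{1r}(d)d_1$. A subscript $\infty$ marks quantities computed from $K_\infty$, for which $p=0$. By (7), $K\to K_\infty$ uniformly, so $a,b,\beta$ tend to
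$$
a_\infty=\frac{\int_Wd_1^2d_r}{m_1},\qquad b_\infty=\frac{\int_W(d_r-\theta\mu_r)d_r^2}{m_2},\qquad \beta_\infty=\frac{\int_W(d_r-\theta\mu_r)d_1^2}{m_2}. \tag{10}
$$
The first two limits are positive, so both solvers are admissible. They differ in the sign of $\beta_\infty$.

Finally, $K_\xi(z)$ and $G_\xi(z)$ denote the Fourier transforms of $K$ and $G$ in $x'$ at depth $z$. They satisfy $G_\xi=K_\xi+K_\xi*G_\xi$, with convolution in $z$.

## III. STABILITY OF THE GTRS

In this section $\theta=0$. We bound the symbol, then the mean Green function $G$, and then the fluctuations caused by the random positions.

### A. The Symbol

Here $\beta_\infty>0$. Let $\nu:=\sqrt{\beta/b}$, and let $\delta$ be the distance from $\omega$ to the set $\{0,\pm\nu|\xi|\}$.

**Lemma 3.1:** For $\gamma\ge0$, the smallest singular value of $T(s,\xi)$ is at least $c$ if $\kappa\ge1$, and at least $c(p+\gamma+|\xi|^2+\delta)$ if $\kappa\le1$.

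*Proof:* Let $v\in\mathbb C^r$ be a unit vector and $k:=(\xi,\omega)$. Since $M_\infty K_\infty(d)=dd^T$,
$$
\mathrm{Re}\,v^*M_\infty T_\infty v=\int_W|d^Tv|^2\big(1-e^{-\gamma d_r}\cos k^Td\big)\ \ge\ c\min\{1,\gamma+\kappa^2\}. \tag{11}
$$
To see the inequality, note that the bracket is at least $1-e^{-\gamma d_r}$, which gives $c\min\{1,\gamma\}$. It is also at least $(1-\cos k^Td)/2$, which gives $c\min\{1,|k|^2\}$. For $|k|\le1$ this follows from $1-\cos\psi\ge\psi^2/4$ on $[-1,1]$ and compactness. For $|k|\ge1$ it follows from positivity, continuity and the Riemann–Lebesgue lemma.

We have $|T-T_\infty|=o(1)$, so (11) settles the case $\kappa\ge1$.

Let $\kappa\le1$. The perturbation $T-T_\infty$ contains terms of first order in $\kappa$, which (11) cannot absorb. We remove them from the real part by changing the inner product. Put
$$
M:=\Big(\int_Wd_1^2d_r\Big)\,\mathrm{Diag}(a^{-1}I,\beta^{-1}).
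$$
By (10), $M=M_\infty+o(1)$. By (9), $MA$ is positive diagonal and $MB(\xi)$ is real symmetric. Hence
$$
\mathrm{Re}\,v^*MTv=p\,v^*Mv+\gamma\,v^*MAv+\mathrm{Re}\,v^*MRv.
$$
The same identity holds for the limiting quantities. Moreover, $|MA-M_\infty A_\infty|=o(1)$ and $|MR-M_\infty R_\infty|=o(1)\kappa^2$. Comparison with (11) yields
$$
|Tv|\ge c(p+\gamma+\kappa^2). \tag{12}
$$

The matrix $A^{-1}B(\xi)$ is self-adjoint for the inner product given by $MA$, whose condition number is bounded. Its eigenvalues lie in $\{0,\pm\nu|\xi|\}$. Thus $|(\omega A+B(\xi))v|\ge c\delta$, and (8) gives
$$
|Tv|\ge c\delta-C(p+\gamma+\kappa^2).
$$
Adding a small multiple of this inequality to (12) completes the proof. ∎

### B. The Mean Green Function

**Lemma 3.2:** For $t\ge1$ and $\ell\in\Re^r$ with $|\ell|\le2$,
$$
\Phi(t)\le Cg(t),\qquad \int|G|^2\le Cg(1/p),\qquad \int|G(x+\ell)-G(x)|^2dx\le C.
$$

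*Proof:* Fix $\xi$. For large $\gamma$, the Laplace transform of $G_\xi$ is $T^{-1}\widehat K$. By Lemma 3.1 and $p>0$, the function $T^{-1}$ is bounded and analytic on the right half-plane. The Paley–Wiener theorem identifies the Hardy space $H^2$ of that half-plane with the Laplace transforms of $L^2(0,\infty)$. Since $\widehat K\in H^2$, also $T^{-1}\widehat K\in H^2$. Therefore $G_\xi\in L^2$, and Plancherel's formula holds for every $\gamma\ge0$.

The region $\kappa\ge1$ contributes at most $C\int|K|^2$. Hence
$$
\int e^{-2\gamma x_r}|G|^2dx\le C+C\int_{\kappa\le1}\frac{d\omega\,d\xi}{(p+\gamma+|\xi|^2+\delta)^2}\le C+C\int_{|\xi|\le1}\frac{d\xi}{p+\gamma+|\xi|^2}.
$$
Taking $\gamma=1/t$ and $\gamma=0$ gives the first two bounds.

For the third, take $\gamma=0$. The difference introduces a factor at most $C\min\{1,\kappa^2\}$ in Plancherel's formula. Since $\kappa^2\le C(|\xi|^2+\delta^2)$, it remains to bound
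$$
\int_{\kappa\le1}\frac{|\xi|^2+\delta^2}{(|\xi|^2+\delta)^2}\,d\omega\,d\xi.
$$
The term with $\delta^2$ has integrand at most 1. The term with $|\xi|^2$ has $\omega$-integral at most 6 for every $\xi\ne0$. ∎

### C. Fluctuations and the Upper Bound

Attach to each node an independent sequence of noise values, called its *mark*, and assign these values to its references in lexicographic order. Let $\mathcal F_z$ be generated by the marked nodes of depth less than $z$.

For every point $x$ with $x_r>0$, whether or not it is a node, define the inherited error
$$
S(x):=\sum_{y\in\Pi\cap(x-W)}P_{xy}u_y,
$$
and put $S(x):=0$ for $x_r\le0$. At every node, $u_y=S(y)+\zeta_y$. Let $\eta:=S-K*S$. Iterating this definition gives
$$
S=\eta+G*\eta. \tag{13}
$$
Put $m(t):=\sup_{x_r\le t}\mathbb E|\eta(x)|^2$. It is finite by (6), because $\sum_y|P_{xy}|\le C$ and chains of references from depth $t$ have bounded length.

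**Proposition 3.3:** For $t\ge1$ the following hold.

(i) If $F$ is a deterministic square-integrable matrix function with bounded support in $\{y_r\le t\}$, then $\mathbb E|\int F\eta|^2\le Cm(t)\int|F|^2$.

(ii) $m(t)\le C/\lambda^2$.

*Proof:* (i) Let $x$ have depth $z>0$. The window $x-W$ occupies depths in $[z-1,z-2/3)$. Thus $S(x)$ and $\eta(x)$ are $\mathcal F_{z-2/3}$-measurable.

For every point $y$ of the window, both $S(y)$ and $\mathcal D_y$ are $\mathcal F_{z-4/3}$-measurable. The marked nodes in the window are independent of $\mathcal F_{z-1}$. Since marks have mean zero, the Mecke formula gives
$$
\mathbb E[S(x)\mid\mathcal F_{z-1}]=(K*S)(x).
$$
So $\eta(x)$ has conditional mean zero.

Let $\tilde x$ have depth $\tilde z\ge z$, with $|x-\tilde x|>2$. We claim that $\mathbb E\,\eta(x)\eta(\tilde x)^T=0$.

*Case 1:* $\tilde z\ge z+1/3$. Then $\eta(x)$ is $\mathcal F_{\tilde z-1}$-measurable, and the claim follows by conditioning.

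*Case 2:* $\tilde z<z+1/3$. Then $\mathcal F_{z-1}$ determines $S(y)$ and $\mathcal D_y$ on both windows. The windows are disjoint and lie at depths at least $z-1$. Given $\mathcal F_{z-1}$, the vectors $\eta(x)$ and $\eta(\tilde x)$ are therefore independent, and each has mean zero by the Mecke formula.

The claim implies
$$
\mathbb E\Big|\int F\eta\Big|^2\le m(t)\iint_{|y-\tilde y|\le2}|F(y)||F(\tilde y)|\le Cm(t)\int|F|^2.
$$

(ii) Fix $x$ with depth $z\in(0,t]$. Let $\bar S$ be the Lebesgue average of $S$ over $x-W$, and put $f:=S-\bar S$. Let $\chi_x$ be the indicator that $\mathcal D_x$ is regular. Since $\sum_yP_{xy}=\chi_xI$,
$$
S(x)=\chi_x\bar S+\frac1\lambda\sum_yK_\infty(d)f(y)+\frac1\lambda\sum_y\big(\lambda P_{xy}-K_\infty(d)\big)f(y)+\sum_yP_{xy}\zeta_y.
$$
We bound the variances of these four terms given $\mathcal F_{z-1}$. All integrals of $|f|^2$ are over $x-W$.

The first variance is at most $p|\bar S|^2$. The second is at most $(C/\lambda)\int|f|^2$. For the third, let $N$ be the size of the Poisson sample $\mathcal D$. Cauchy–Schwarz, the Mecke formula and (7) bound its second moment by
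$$
\int\mathbb E\Big[\frac{N+1}{\lambda}\big|\lambda h(d;\mathcal D\cup\{d\})d^T-K_\infty(d)\big|^2\Big]\,|f(y)|^2dy=o(1)\int|f|^2.
$$
In the fourth term, the $\zeta_y$ are independent and centred once the positions are fixed. By (3) and (6), its second moment is at most $C\lambda\cdot\lambda^{-2}\cdot\lambda^{-1}$. Altogether,
$$
\mathbb E|\eta(x)|^2\le\frac C{\lambda^2}+4p\,\mathbb E|\bar S|^2+o(1)\int_{x-W}\mathbb E|S(y)-\bar S|^2dy. \tag{14}
$$

For $y,\tilde y\in x-W$, equation (13), part (i) and Lemma 3.2 give
$$
\mathbb E|S(y)|^2\le Cg(1/p)\,m(t),\qquad \mathbb E|S(y)-S(\tilde y)|^2\le Cm(t).
$$
By Jensen's inequality, these bounds hold for $\mathbb E|\bar S|^2$ and $\mathbb E|S(y)-\bar S|^2$ respectively. Since $p\,g(1/p)=o(1)$, inequality (14) yields
$$
m(t)\le C/\lambda^2+o(1)\,m(t).
$$
The factor $o(1)$ does not depend on $t$, and $m(t)$ is finite. The last term can therefore be absorbed when $\lambda\ge\lambda_0$. ∎

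**Theorem 3.4:** There are $\lambda_0$ and $C$, depending only on $r$, such that in the model of Sect. I the GTRS satisfies
$$
\sup_{0<z\le t}V(z)\le C\Big(\frac1\lambda+\frac{g(t)}{\lambda^2}\Big)\qquad\text{for all }\lambda\ge\lambda_0,\ t\ge1.
$$

*Proof:* Let $0<x_r\le t$. The mark of $x$ is independent of $S(x)$ and of the positions, so $\mathbb E|u_x|^2=\mathbb E|\zeta_x|^2+\mathbb E|S(x)|^2$. The first term is at most $C/\lambda$ by (6). By (13) and Prop. 3.3, the second is at most $C\lambda^{-2}(1+\Phi(t))$. Lemma 3.2 finishes the proof. ∎

Two consequences are worth recording.

(R1) Suppose that the noise is Gaussian and that all $N$ neighbours of a node are exact anchors, with one measurement each. The Fisher information has trace $N/\sigma^2$, so every unbiased estimator has mean squared error at least $r^2\sigma^2/N$. The average of this bound is at least $c\sigma^2/\lambda$. To first order, the iterated GTRS attains this order whenever $g(t)\le\lambda$. The condition reads $t\le\lambda^2$ in the plane and $t\le e^{\lambda-1}$ in space.

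(R2) If the terms of (1) carry positive continuous weights $w(|d|)$, then $M_\infty K_\infty=w\,dd^T$, and the proofs above apply with weighted integrals. The choice $w=|d|^{-2}$ gives the first-order rule of the Gaussian maximum likelihood solver. Thm. 3.4 thus holds for that solver too.

## IV. LOWER BOUNDS AND INSTABILITY OF THE LINEAR SOLVER

### A. Reduction to the Mean Green Function

The two lemmas of this subsection hold for every rule. For sources $x\ne y$, let $H(x,y)$ be the sum of the products $P_{y_0y_1}\cdots P_{y_{n-1}y_n}$ over all chains of references from $y_0=x$ to $y_n=y$. Put $H(x,x):=I$. Then $u_x=\sum_yH(x,y)\zeta_y$. Since the $\zeta_y$ are independent given $\Pi$, (6) gives
$$
\mathbb E|u_x|^2\ge\frac c\lambda\,\mathbb E\sum_y\chi_y|H(x,y)|^2. \tag{15}
$$

**Lemma 4.1:** $V(t)\ge c/\lambda+c\,\Phi(t)/\lambda^2$.

*Proof:* The term $y=x$ in (15) gives $c/\lambda$. For the other terms we use the Mecke formula, so insert a node $y$ with $0<y_r<t$.

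Along a chain from $x$ to $y$, the windows $y_j-W$, $0\le j\le n$, occupy disjoint ranges of depth. For $j<n$, the only point of the chain in $y_j-W$ is $y_{j+1}$, and the last window contains none. With the chain points inserted, the factors $P_{y_jy_{j+1}}$ and $\chi_y$ are therefore independent. Their means are $K(y_j-y_{j+1})/\lambda$ and $1-p$. Applying the iterated Mecke formula to the intermediate points gives
$$
\mathbb E[\chi_yH(x,y)]=(1-p)\,G(x-y)/\lambda.
$$
By Jensen's inequality,
$$
\mathbb E\sum_{y\ne x}\chi_y|H(x,y)|^2\ge\lambda\int_{0<y_r<t}\frac{(1-p)^2|G(x-y)|^2}{\lambda^2}\,dy=\frac{(1-p)^2\,\Phi(t)}\lambda.
$$
Substitution in (15) proves the lemma. ∎

**Lemma 4.2:** Suppose that $\gamma=\mathrm{Re}\,s\ge0$ and that a unit vector $v$ satisfies $|v^*T(s,\xi)|\le\varepsilon\le1/2$. Then for $t\ge1$,
$$
\frac12\le\varepsilon\int_0^te^{-\gamma z}|G_\xi(z)|\,dz+C\int_{t-1}^te^{-\gamma z}|G_\xi(z)|\,dz. \tag{16}
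$$

*Proof:* Put $F(z):=e^{-sz}G_\xi(z)$ and $k(z):=e^{-sz}K_\xi(z)$. Then $F=k+k*F$, the function $k$ is bounded and supported in $[0,1]$, and $\int k=\widehat K$. Integrating over $[0,t]$ and rearranging,
$$
\widehat K=T\int_0^tF(z)\,dz+\int_{t-1}^t\Big(\int_{t-z}^1k\Big)F(z)\,dz.
$$
Multiply by $v^*$ and use $|v^*\widehat K|\ge1-\varepsilon$. ∎

### B. Optimality of the GTRS

**Theorem 4.3:** There are $\lambda_0$ and $c>0$, depending only on $r$ and $C_0$, such that in the model of Sect. I every admissible rule satisfies
$$
V(t)\ge c\Big(\frac1\lambda+\frac{g(t)}{\lambda^2}\Big)\qquad\text{for }\lambda\ge\lambda_0,\ 1\le t\le1/p.
$$
This range includes $1\le t\le e^{c\lambda}$, and Thm. 3.4 is sharp throughout it.

*Proof:* The matrix $B(\xi)A^{-1}$ is real, so it has an eigenvalue $q$ with $\mathrm{Im}\,q\ge0$. Admissibility gives $|q|\le C|\xi|$. Let $v^*$ be a corresponding unit left eigenvector and put $s:=-iq$. Then $\mathrm{Re}\,s\ge0$ and $v^*(sA+iB(\xi))=0$. By (8),
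$$
|v^*T(s,\xi)|\le\varepsilon:=p+C|\xi|^2.
$$
Choose a constant $c_1\le1$ such that $\varepsilon\le1/2$ for $|\xi|\le c_1$.

For such $\xi\neq0$, let $n:=\lfloor\min\{t,|\xi|^{-2}\}\rfloor\ge1$. Since $t\le1/p$, we have $n\varepsilon\le C$. Summing (16) over the depths $1,\dots,n$ gives $n/2\le C\int_0^n|G_\xi|$. By Cauchy–Schwarz, $\int_0^n|G_\xi|^2\ge cn$. Plancherel's formula in $x'$ now yields
$$
\Phi(t)\ge c\int_{|\xi|\le c_1}\min\{t,|\xi|^{-2}\}\,d\xi\ge c\,g(t).
$$
The result follows from Lemma 4.1. ∎

### C. Dropping the Quadratic Constraint

**Theorem 4.4:** There are $\lambda_0$ and $c>0$, depending only on $r$, such that in the model of Sect. I the linear solver (2) satisfies
$$
V(t)\ge c\,\lambda^{-2}e^{ct}\qquad\text{for all }\lambda\ge\lambda_0,\ t\ge1.
$$

*Proof:* Now $\theta=1$. The slice of $W$ at height $d_r$ is an $(r-1)$-dimensional ball on which $d_1^2$ has mean $(1-d_r^2)/(r+1)$. Since $\int_W(d_r-\mu_r)=0$, formula (10) gives
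$$
\beta_\infty=-\frac{b_\infty}{r+1}<0. \tag{17}
$$

Take $s\ge0$ real and $\xi=(\tau,0,\dots,0)$. By reflection symmetry in the coordinates $2,\dots,r-1$, the coordinates $1$ and $r$ form a decoupled $2\times2$ block of $T$. By reflection symmetry in the first coordinate, this block has real diagonal entries and purely imaginary off-diagonal entries. Its determinant $\Delta(s,\tau)$ is therefore real. From (8), (9) and (17),
$$
\Delta_\infty(s,\tau)=a_\infty b_\infty\Big(s^2-\frac{\tau^2}{r+1}\Big)+O(\kappa^3).
$$
Hence there is $\tau_0>0$, depending only on $r$, such that
$$
\Delta_\infty\big(\tau/(r+1),\tau\big)<0<\Delta_\infty(\tau,\tau)\qquad\text{for }\tau_0\le\tau\le2\tau_0.
$$
Since $\Delta\to\Delta_\infty$ uniformly, the same inequalities hold for $\Delta$ when $\lambda\ge\lambda_0$.

By the intermediate value theorem and rotational symmetry, every $\xi$ with $\tau_0\le|\xi|\le2\tau_0$ admits a real $s\ge s_0:=\tau_0/(r+1)$ at which $T(s,\xi)$ is singular. Lemma 4.2 with $\varepsilon=0$ and Cauchy–Schwarz give
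$$
\int_{t-1}^t|G_\xi(z)|^2dz\ge c\,e^{2s_0t}.
$$
Integrating over these $\xi$ gives $\Phi(t)\ge ce^{2s_0t}$, and Lemma 4.1 applies. ∎

Two comments help to interpret this result.

(R3) Nearly collinear references play no part in the instability. Every solved problem satisfies (3), and all remaining sources receive their true positions.

(R4) The bounds also describe a single wide network. At bounded depth, the errors are horizontally stationary and have a finite range of dependence. By the ergodic theorem, the average of $|u_x|^2$ over the sources with $t\le x_r\le t+1$ and $|x'|\le L$ converges almost surely to $\sigma^2\int_t^{t+1}V$ as $L\to\infty$.

## V. FINITE NOISE AND AN EXAMPLE

### A. The Exact GTRS Iteration

We now return to the nonlinear problem (1) and allow arbitrary measurement errors. Write $e_y:=\hat y-y$.

**Lemma 5.1:** There is $\delta_0>0$, depending only on $r$, with the following property. If $\mathcal D_x$ is regular and $|e_y|,|\epsilon_{xy}|\le\delta\le\delta_0$ for all references $y$, then every global solution of (1) satisfies
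$$
\Big|e_x-\sum_yP_{xy}e_y-\zeta_x\Big|\le C\delta^2.
$$

*Proof:* The residuals at $\hat x=x+v$ are $f_y(v):=|d+v-e_y|^2-(|d|+\epsilon_{xy})^2$, and $|f_y(0)|\le C\delta$. By global optimality, the numbers
$$
f_y(e_x)-f_y(0)=|e_x|^2+2(d-e_y)^Te_x
$$
have root mean square at most $C\delta$. By (3), their standard deviation is at least $c|e_x|$ when $\delta_0$ is small. Hence $|e_x|\le C\delta$.

The stationarity condition $\sum_yf_y(e_x)(d+e_x-e_y)=0$ now becomes
$$
\sum_yd\,\big(d^T(e_x-e_y)-|d|\epsilon_{xy}\big)=O(\lambda\delta^2).
$$
Multiply by $(\sum dd^T)^{-1}$, whose norm is at most $C/\lambda$. ∎

**Theorem 5.2:** There is $C$, depending only on $r$, for which the following holds. Let $t\ge2$, $\lambda\ge C\log t$ and $L:=C\lambda t^{r+2}$, and insert a source $x$ at depth $t$ in the model of Sect. I. With probability at least $1-1/t$ over $\Pi$:

(i) neither $x$ nor any source on which it depends is promoted;

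(ii) for all measurement errors with $|\epsilon_{yw}|\le\bar\epsilon\le L^{-2}$, the exact iteration (1) satisfies
$$
|\hat x-x|\le L\bar\epsilon,\qquad |\hat x-x-u_x|\le L^3\bar\epsilon^{\,2},
$$
where $u_x$ is given by (4).

*Proof:* Let $\Lambda$ consist of $x$ and the sources reachable from it by chains of references. These lie in the cylinder $0<y_r\le t$, $|y'-x'|\le2t$, whose volume is at most $Ct^r$. The expected number of promoted sources there is at most $C\lambda t^rp$. This is at most $1/(3t)$ under the assumption on $\lambda$.

The expected number of sources in the cylinder is at most $C\lambda t^r$. By (15), Thm. 3.4 and the Mecke formula, the sum of $\sum_w\chi_w|H(y,w)|^2$ over these sources $y$ has expectation at most $C\lambda t^{r+1}$. Apply Markov's inequality to all three quantities. With probability at least $1-1/t$, statement (i) holds, $\Lambda$ has at most $C\lambda t^{r+1}$ elements, and $\sum_{y,w\in\Lambda}|H(y,w)|^2\le C\lambda t^{r+2}$. Cauchy–Schwarz then gives
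$$
L_0:=\max_{y\in\Lambda}\sum_w|H(y,w)|\le C_1\lambda t^{r+2}.
$$

Choose $C_2\ge1$ such that $|\zeta_y|\le C_2\bar\epsilon$ and the remainder in Lemma 5.1 is at most $C_2\delta^2$. We may assume $L\ge2C_2L_0$ and $1/L\le\delta_0$. Put $\delta:=L\bar\epsilon$, so that $\bar\epsilon\le\delta\le\delta_0$ and $\delta^2\le\bar\epsilon$.

We prove $|e_y|\le\delta$ for $y\in\Lambda$ in order of depth. If the bound holds at all earlier sources, Lemma 5.1 applies at those sources and at $y$. Unrolling the recursion gives
$$
|u_y|\le C_2L_0\bar\epsilon,\qquad |e_y-u_y|\le C_2L_0\delta^2.
$$
Hence $|e_y|\le2C_2L_0\bar\epsilon\le\delta$, which completes the induction. Taking $y=x$ proves (ii). ∎

The exponents in this theorem have not been optimized.

### B. The Planar Case

The following calculation illustrates the results and is not used in their proofs.

**Example 5.3:** The first-order part of the symbol (8) corresponds to the system
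$$
\partial_zu'+\nabla'u_r=0,\qquad b\,\partial_zu_r+\beta\,\mathrm{div}'u'=0
$$
for a slowly varying error field $u=(u',u_r)$. Take $r=2$ and the limiting coefficients. For the GTRS, direct integration gives $\beta_\infty/b_\infty=\int_Wd_1^2d_2\big/\int_Wd_2^3=1/6$. For the linear solver, (17) gives $-1/3$. Eliminating $u'$, we obtain
$$
\text{GTRS:}\quad\partial_z^2u_2-\tfrac16\,\partial_1^2u_2=0,\qquad\qquad\text{linear solver:}\quad\partial_z^2u_2+\tfrac13\,\partial_1^2u_2=0.
$$
With the quadratic constraint, errors travel sideways as waves while the sweep advances. Without it, the sweep marches an elliptic equation away from its boundary data, which is an ill-posed problem.

## VI. CONCLUSION

For a half-space sweep of a sufficiently dense Poisson network, we have found the exact order of first-order error accumulation under the GTRS, up to depths exponential in the intensity. That order is the best possible among admissible solvers. In three dimensions it is within a constant of the single-source accuracy at logarithmic degree. Removing the quadratic constraint makes the mean squared error grow exponentially.

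Several questions remain open. The restriction $d_r>2/3$ supplies the independence used in Prop. 3.3 and Lemma 4.1, and our proofs do not cover sweeps that use all earlier neighbours. They also do not cover side boundaries or growth from a small cluster of anchors. The lower bounds concern the mean square, and we have not shown exponential growth at a typical individual node. Finally, noise larger than the inverse polynomial level of Thm. 5.2 requires control of the second-order terms, including the bias of the squared ranges.
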